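# A Ridge Not Too Far: Global Convergence of Feature Learning via Variable Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable projection (VarPro) trains a two-layer network by solving a ridge regression for the outer weights and moving the neurons along the gradient of the reduced objective. With infinitely many neurons and ridge parameter $\lambda=0$, the neurons are known to converge to the teacher's feature distribution. The existing guarantees for $\lambda>0$ assume bounds on the unknown training trajectory.

We remove these assumptions for a class of features that includes ReLU pairs in every dimension. For every smooth positive teacher, every smooth positive initialization, and every fixed $\lambda$ below a threshold, the noiseless flow converges to the global minimizer faster than any power of time. It stays within $O(\lambda)$ of the $\lambda=0$ dynamics at all times. Networks of polynomial width follow the flow uniformly in time. In fixed dimension, gradient descent with two learning rates recovers the teacher with polynomially many neurons, samples, and steps. The threshold must depend on the problem: for every $\lambda>0$, we construct a smooth positive ReLU teacher and initialization for which the flow is trapped.

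## 1 Introduction

Edges in images, syllables in speech, motifs in proteins: neural networks are valued because they discover their own features. Explaining how gradient methods do this is hard even with one hidden layer. In the mean-field description, the neurons form a probability distribution that evolves by a nonlinear transport equation. Without added noise, most results on this equation either give no rate or require the network to start near the solution.

Variable projection (Golub and Pereyra, 1973) simplifies the problem by keeping the outer layer optimal. Barboni, Peyré, and Vialard (2025) found that, with ridge parameter $\lambda=0$, the neurons then obey an ultra-fast diffusion equation and reach the teacher exponentially fast. A finite network cannot run these dynamics, because they require an exact fit to a teacher with infinitely many neurons.

For $\lambda>0$, the same authors proved an algebraic rate, as well as convergence to the diffusion on bounded time intervals as $\lambda\to0$. Both results assume regularity bounds along the trajectory. This leaves a basic question open.

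> *Does noiseless VarPro training with a fixed ridge $\lambda>0$ reach the global minimizer from an initialization far from the teacher, and does the guarantee survive at finite width?*

Our approach parallels the viewpoint of Chowdhary, Newman, and Verma (2026) on boosting. They eliminate the linear weights by a closed-form ridge solve and let the ridge determine a region in which a local model is trusted. We use the same elimination, and an analogous region arises for the distribution of neurons. The closed form splits the curvature of the reduced objective into a large nonnegative part and a small remainder. The ridge determines a neighborhood, of radius polynomial in $\lambda$, in which the remainder stays small. Our contributions are as follows.

- **Global Convergence at a Fixed Ridge (Theorem 1):** Below a threshold $\lambda_0$, the flow converges to the unique global minimizer faster than every power of time. We assume nothing about the trajectory or about the initial distance to the teacher.
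- **Polynomial Width, Data, and Time (Theorems 2 and 3):** Finite networks follow the infinite-width flow at all times. Gradient descent on a finite sample, with a larger learning rate for the outer layer, follows it long enough to approach the minimizer.
- **No Universal Threshold (Theorem 4):** For every $\lambda>0$, global convergence fails on some problem that satisfies all of our assumptions.

Our constants, including $\lambda_0$, depend on the dimension and on the problem, and we do not estimate them. We do not treat sign-changing teachers or infinitely smooth activations.

Section 2 introduces the model, and Section 3 develops the trust-region estimate. Section 4 contains the convergence analysis. Section 5 treats ReLU networks and the counterexample, and Section 6 concludes.

### 1.1 Literature Review

**Mean-Field Training.** The mean-field description goes back to Mei et al. (2018) and Chizat and Bach (2018), among others. The latter show that the limit is globally optimal if the flow converges. Petit et al. (2026) extend this theory to further models. Polynomial guarantees exist for special targets, such as the single-index models of Mahankali et al. (2023).

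For continuous teachers, Chizat et al. (2026) obtain rates that are global for the Coulomb kernel and local for smoother kernels, including that of ReLU. We borrow their pairing of a Łojasiewicz inequality with high-order energy estimates. Our result is global, but it concerns VarPro rather than training both layers at one speed.

**Training with Optimal Linear Weights.** Besides Barboni et al. (2025), Marion and Berthier (2023) and Boursier and Flammarion (2026) analyze two-timescale training in structured problems. Dus (2026) studies the geometry of the reduced objective. Takakura and Suzuki (2024) and Wang et al. (2024) obtain rates by adding noise, which adds an entropy term to the objective. Our dynamics are noiseless.

**From Infinite to Finite Width.** The interaction part of the mean-field Hessian is positive semidefinite. Chen et al. (2020) and Glasgow et al. (2025) exploit this fact, and Glasgow and Bruna (2026) obtain uniform-in-time bounds when the mean-field loss is assumed to decay fast enough. Lemma 3 is a version of this mechanism for the reduced objective, and we prove the decay that it needs. Entering a small stability region by means of a high-order approximate solution is a classical device (Strang, 1964; Caflisch, 1980).

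| Work | Dynamics | Guarantee | Main restriction |
|---|---|---|---|
| Chizat and Bach | Joint flow | Global optimality, no rate | Convergence is assumed |
| Chizat et al. (ReLU) | Joint flow | Polynomial rate | Start near the teacher |
| Barboni et al. | VarPro, $\lambda=0$ | Exponential rate | Infinite width |
| Barboni et al. | VarPro, $\lambda>0$ | Algebraic rate | Trajectory bound is assumed |
| This paper | VarPro, $\lambda>0$ | Superpolynomial rate, finite width | $\lambda\le\lambda_0$ |

*Table 1: Convergence guarantees for noiseless mean-field training.*

## 2 Background

Let $\Theta$ be a smooth, compact, connected Riemannian manifold of dimension $n\ge1$ without boundary. We embed it isometrically in a Euclidean space and normalize its volume to one. Each $\theta\in\Theta$ defines a feature $\phi_\theta\in L^2(\mathcal D)$, depending continuously on $\theta$, where $\mathcal D$ is the law of the inputs.

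### 2.1 Mean-Field Networks 101

A network consists of a probability measure $\mu$ on $\Theta$ and outer weights $w\in L^2(\mu)$. It outputs $\int w(\theta)\phi_\theta\,d\mu(\theta)$. A network of width $M$ corresponds to $\mu=\frac1M\sum_i\delta_{\theta_i}$.

The target is the output $\int\phi_\theta\,d\bar\nu(\theta)$ of a teacher $\bar\nu$. Following Barboni et al. (2025), we divide the ridge objective by $\lambda$ and define the *reduced objective*

$$
L(\mu)=\min_{w\in L^2(\mu)}\ \frac1{2\lambda}\Big\|\int\phi_\theta\,d(w\mu-\bar\nu)(\theta)\Big\|_{L^2(\mathcal D)}^2+\frac12\int w^2\,d\mu. \tag{2.1}
$$

Let $\kappa(\theta,\theta')=\langle\phi_\theta,\phi_{\theta'}\rangle_{L^2(\mathcal D)}$, and let $K$ be the integral operator with kernel $\kappa$.

**Assumption 1 (Problem Regularity).**

- **(A1)** $K$ is an injective, classical, elliptic pseudodifferential operator of order $-2s$, with $2s>n+2$.
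- **(A2)** The teacher $\bar\nu$ and the initialization $\mu_0$ are smooth, strictly positive probability densities.

Condition (A1) says that $K$ gains exactly $2s$ derivatives, as $(1-\Delta)^{-s}$ does. Section 5.1 verifies it for ReLU pairs. Under (A1), the inverse $A=K^{-1}$ satisfies $\langle A\psi,\psi\rangle\asymp\|\psi\|_{H^s}^2$. Moreover, $H^s\subset C^1$, and $\kappa\in C^{2,\alpha}$ for some $\alpha\in(0,1)$. Appendix A collects these standard facts.

### 2.2 A Note on Notation

We identify densities with measures. The bracket $\langle\cdot,\cdot\rangle$ is the $L^2(\Theta)$ pairing, extended by duality. The Sobolev space $H^k$ has inner product $\langle\psi,\chi\rangle_k=\langle(1-\Delta)^k\psi,\chi\rangle$ and norm $\|\cdot\|_k$. The Wasserstein distances $W_1\le W_2$ use the ambient Euclidean distance. We fix

$$b=\frac{\alpha}{1+\alpha}\in\Big(0,\frac12\Big).$$

Outside Section 5.2, we take $0<\lambda\le1$. Positive constants $c,C,\beta$, and those hidden in $\lesssim$, may depend on the problem and on fixed indices. **They never depend on $\lambda$, time, width, or sample size unless a subscript says so.**

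### 2.3 Eliminating the Outer Layer with Variable Projection

Define the quadratic form

$$
Q_\mu(\psi)=\int\psi^2d\mu+\lambda\langle A\psi,\psi\rangle,\qquad\text{so that}\qquad \lambda\|\psi\|_s^2\lesssim Q_\mu(\psi)\lesssim\|\psi\|_s^2. \tag{2.2}
$$

Lemmas 1–3 use only (A1) and a bound on the mass of the positive measure $\bar\nu$. For $\lambda>1$, their proofs apply with constants that depend on $\lambda$.

**Lemma 1 (Closed-Form Outer Weights).** *For every probability measure $\mu$, the minimum in (2.1) is attained at the unique solution $u_\mu\in H^s$ of*

$$
(\mu+\lambda A)u_\mu=\bar\nu,\qquad\text{equivalently}\qquad \lambda u_\mu=K(\bar\nu-u_\mu\mu). \tag{2.3}
$$

*Moreover, $L(\mu)=\frac12\langle\bar\nu,u_\mu\rangle$, and*

$$
L(\mu)-L(\mu')=-\frac12\int u_{\mu'}^2\,d(\mu-\mu')+\frac12Q_\mu(u_\mu-u_{\mu'}). \tag{2.4}
$$

*Proof.* By (2.2), the function $\psi\mapsto\langle\bar\nu,\psi\rangle-\frac12Q_\mu(\psi)$ has a unique maximizer $u_\mu$ on $H^s$, characterized by (2.3). The second form of (2.3) is the optimality condition for (2.1). Substitution gives $L(\mu)=\frac12Q_\mu(u_\mu)=\frac12\langle\bar\nu,u_\mu\rangle$. Completing the square yields

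$$\langle\bar\nu,\psi\rangle-\tfrac12Q_\mu(\psi)=L(\mu)-\tfrac12Q_\mu(\psi-u_\mu).$$

At $\psi=u_{\mu'}$, the left side equals $L(\mu')-\frac12\int u_{\mu'}^2d(\mu-\mu')$. ∎

Thus the first variation of $L$ is $-u_\mu^2/2$, and the velocity of steepest descent is

$$v_\mu=\nabla(u_\mu^2/2)=u_\mu\nabla u_\mu .$$

**Lemma 2 (Sensitivity of the Ridge Solve).** *With $W_1=W_1(\mu,\mu')$,*

$$
\|u_\mu\|_s\lesssim\lambda^{-1},\qquad \|u_\mu-u_{\mu'}\|_s\lesssim\lambda^{-2}W_1,\qquad \|v_\mu\|_{C^{1,\alpha}}\lesssim\lambda^{-4},
$$

$$
\|v_\mu-v_{\mu'}\|_\infty\lesssim\lambda^{-3}W_1,\qquad \|v_\mu-v_{\mu'}\|_{C^1}\lesssim\lambda^{-4}W_1^{\,b}.
$$

*Proof.* Testing (2.3) against $u_\mu$ gives $\lambda\|u_\mu\|_s^2\lesssim\|u_\mu\|_\infty\lesssim\|u_\mu\|_s$.

The difference $\psi=u_\mu-u_{\mu'}$ solves $(\mu+\lambda A)\psi=u_{\mu'}(\mu'-\mu)$. Hence $\lambda\|\psi\|_s^2\lesssim\|\psi u_{\mu'}\|_{C^1}W_1\lesssim\lambda^{-1}\|\psi\|_sW_1$.

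Since $\kappa\in C^{2,\alpha}$, the second form of (2.3) gives $\|u_\mu\|_{C^{2,\alpha}}\lesssim\lambda^{-2}$. The third and fourth bounds now follow from the product rule and $H^s\subset C^1$. The fifth follows from the interpolation inequality $\|V\|_{C^1}\lesssim\|V\|_\infty^b\|V\|_{C^{1,\alpha}}^{1-b}$. ∎

## 3 VarPro Feature Learning

### 3.1 Training the Neurons

The *VarPro flow* moves a random neuron $X_t$ according to

$$
\dot X_t=v_{\mu_t}(X_t),\quad \mu_t=\operatorname{Law}(X_t),\qquad\text{so that}\qquad \partial_t\mu_t+\operatorname{div}(\mu_tv_{\mu_t})=0. \tag{3.1}
$$

By Lemma 2, the velocity is bounded and is Lipschitz in both the position and the measure. The usual fixed-point argument therefore gives a unique global solution from every initial probability measure (Dobrushin, 1979).

Lemma 2 also shows that the last term of (2.4) is of second order in $W_1$. Consequently, on an empirical measure, (3.1) is the gradient flow $\dot\theta_i=-M\nabla_{\theta_i}L$. For every initial measure,

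$$
\frac d{dt}L(\mu_t)=-\int|v_{\mu_t}|^2d\mu_t. \tag{3.2}
$$

We also analyze an implementation that never solves a linear system. Given samples $(x_j,y_j)_{j\le m}$, set

$$\hat\kappa(\theta,\theta')=\frac1m\sum_j\phi_\theta(x_j)\phi_{\theta'}(x_j),\qquad \hat y(\theta)=\frac1m\sum_jy_j\phi_\theta(x_j).$$

> **Algorithm 1: Gradient Descent with Two Learning Rates**
>
> **Inputs:** neurons $\theta_1,\dots,\theta_M$, ridge $\lambda$, and step size $\tau$.
>
> Set $w_i=0$ and $\tau_w=\lambda/(\lambda+\|\kappa\|_\infty)$. Then repeat:
>
> 1. Form $r(\theta)=\lambda^{-1}\big(\hat y(\theta)-\frac1M\sum_iw_i\hat\kappa(\theta,\theta_i)\big)$.
> 2. Simultaneously update $w_i\leftarrow w_i+\tau_w(r(\theta_i)-w_i)$ and $\theta_i\leftarrow\exp_{\theta_i}(\tau w_i\nabla r(\theta_i))$.

This is Riemannian gradient descent on the empirical version of the joint objective in (2.1), with learning rates $M\tau_w$ and $M\tau$. Where a feature is not differentiable, we use a fixed convention for its gradient.

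The *sampling error* $\zeta$ is the largest of the suprema of $|\hat\kappa-\kappa|$, $|\nabla_\theta(\hat\kappa-\kappa)|$, $|\hat y-K\bar\nu|$, and $|\nabla(\hat y-K\bar\nu)|$.

### 3.2 A Trust-Region Perspective

Applied directly, Lemma 2 allows errors to grow like $\exp(Ct\lambda^{-4})$. Identity (2.4) does much better, because the term that describes the response of the outer weights has a favorable sign.

A *trajectory* is a random, uniformly Lipschitz curve $X_t$ in $\Theta$. Its *defect* on $[0,T]$ is

$$\int_0^T\big\|\dot X_t-v_{\operatorname{Law}(X_t)}(X_t)\big\|_{L^2}\,dt .$$

**Lemma 3 (Trust Region).** *For every $B>0$ there is $C_B$ with the following property. Let $X$ and $Y$ be trajectories on one probability space, and suppose $\int_0^T\|v_{\operatorname{Law}(Y_t)}\|_{C^1}dt\le B$. Let $\eta>0$ bound the sum of $\|X_0-Y_0\|_{L^2}$ and the two defects. If*

$$C_B\eta\le(\lambda^4/T)^{1/b}, \tag{3.3}$$

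*then $\|X_t-Y_t\|_{L^2}\le C_B\eta$ for all $t\le T$.*

*Proof.* Fix $t$. Let $\mu,\mu'$ be the laws of $X_t,Y_t$, and put $D=\|X_t-Y_t\|_{L^2}$, $\psi=u_\mu^2/2$, and $\psi'=u_{\mu'}^2/2$. Adding (2.4) to its counterpart with $\mu$ and $\mu'$ exchanged gives

$$\int(\psi-\psi')\,d(\mu-\mu')\le0 .$$

Extend $\psi$ to the ambient space, using the nearest-point projection and a cutoff. Taylor's formula then shows that, for $x,y\in\Theta$,

$$|\psi(y)-\psi(x)-\nabla\psi(x)\cdot(y-x)|\lesssim\|\nabla\psi\|_{C^1}|x-y|^2 .$$

Apply this to $\psi$ at $X_t$ and to $\psi'$ at $Y_t$. We obtain

$$
\mathbb E\big[(X_t-Y_t)\cdot(v_\mu(X_t)-v_{\mu'}(Y_t))\big]\le\int(\psi-\psi')\,d(\mu-\mu')+C\big(\|v_\mu\|_{C^1}+\|v_{\mu'}\|_{C^1}\big)D^2 .
$$

By Lemma 2, the right side is at most $C_1(\|v_{\mu'}\|_{C^1}+\lambda^{-4}D^b)D^2$.

Take $C_B=2e^{C_1(B+1)}$. As long as $D\le C_B\eta$, condition (3.3) gives $\int\lambda^{-4}D^b\,dt\le1$. Grönwall's inequality then gives $D\le C_B\eta/2$. By continuity, the bound persists up to time $T$. ∎

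## 4 Convergence Analysis

The goal of this section is to show that $\mu_t$ converges to the minimizer of $L$. Section 4.1 identifies that minimizer. The $\lambda=0$ diffusion approximates the flow only to order $\lambda$, which is too coarse for (3.3), so Section 4.2 builds a more accurate reference curve. Section 4.3 controls high derivatives of the error. Section 4.4 states the main results.

### 4.1 The Global Minimizer

Let $a=A1$, a smooth function with $\int a>0$. Define

$$
c_\lambda=\Big(1+\lambda\int a\Big)^{-1},\qquad \pi_1=\bar\nu\int a-a,\qquad \pi=\bar\nu+\lambda\pi_1 .
$$

From now on, $\lambda$ is small enough that the probability density $\pi$ satisfies $\pi\ge\bar\nu/2$. Write $E(\mu)=L(\mu)-L(\pi)$.

**Lemma 4 (Excess Objective).** *We have $E(\mu)=\frac12Q_\mu(u_\mu-c_\lambda)$, and*

$$\|\mu-\pi\|_{-s}^2\lesssim E(\mu)\lesssim\lambda^{-1}\|\mu-\pi\|_{-s}^2 .$$

*In particular, $\pi$ is the unique global minimizer of $L$.*

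*Proof.* Since $(\pi+\lambda A)c_\lambda=\bar\nu$, the function $u_\pi$ is the constant $c_\lambda$. Identity (2.4) gives the first claim. Next, $(\mu+\lambda A)(u_\mu-c_\lambda)=c_\lambda(\pi-\mu)$. Therefore

$$Q_\mu(u_\mu-c_\lambda)=c_\lambda^2\sup_{\psi\ne0}\frac{\langle\pi-\mu,\psi\rangle^2}{Q_\mu(\psi)},$$

and (2.2) completes the proof. ∎

**Normalization.** Replacing the teacher by $\bar\nu/c_\lambda=\pi+\lambda a$ multiplies $u_\mu$ by $c_\lambda^{-1}$. It multiplies $L$ and $v_\mu$ by $c_\lambda^{-2}=1+O(\lambda)$, so it only changes the speed of the flow. We make this replacement in Sections 4.2, 4.3, and B.1, while keeping the symbol $\bar\nu$ for the original density. With $h=u_\mu-1$, the flow becomes

$$
\partial_t\mu+\operatorname{div}\big(\mu(1+h)\nabla h\big)=0,\qquad \mu(1+h)+\lambda Ah=\pi, \tag{4.1}
$$

and $E(\mu)=\frac12Q_\mu(h)$.

### 4.2 A Reference Curve of Arbitrary Order

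Setting $\lambda=0$ in (4.1) gives the ultra-fast diffusion equation

$$
\partial_t\rho+\operatorname{div}\big(\bar\nu\nabla(\bar\nu/\rho)\big)=0,\qquad\rho_0=\mu_0, \tag{4.2}
$$

studied by Iacobelli et al. (2019).

Let $\mathcal S$ be the class of smooth functions and vector fields on $[0,\infty)\times\Theta$ whose $C^k(\Theta)$ norm decays exponentially in time for every $k$. The rate may depend on $k$. This class is preserved by spatial derivatives, by $A$, and by multiplication by smooth functions whose spatial derivatives of all orders are bounded.

**Lemma 5 (Reference Curve).** *Fix $N\ge1$. For all sufficiently small $\lambda$, there are smooth probability densities $\tilde\mu_t$ with $\tilde\mu_0=\mu_0$, and smooth $\tilde u$, $e$, and $R$, such that*

$$
\partial_t\tilde\mu+\operatorname{div}(\tilde\mu\tilde u\nabla\tilde u)=\operatorname{div}R,\qquad(\tilde\mu+\lambda A)\tilde u=\pi+\lambda a+e. \tag{4.3}
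$$

*They satisfy $\tilde\mu,\tilde u\ge c$. For every $k$, there is $\beta>0$ such that*

$$
\|\tilde\mu-\rho\|_{C^k}\lesssim\lambda,\qquad \|\tilde\mu-\pi\|_{C^k}+\|\tilde u-1\|_{C^k}\lesssim \mathrm e^{-\beta t},\qquad\|e\|_{C^k}+\|R\|_{C^k}\lesssim\lambda^N\mathrm e^{-\beta t}.
$$

*Proof.* With $q=\mu-\pi$, system (4.1) reads

$$
(1+h)q+\pi h+\lambda Ah=0,\qquad\partial_tq+\operatorname{div}\big((\pi-\lambda Ah)\nabla h\big)=0. \tag{4.4}
$$

We insert $q=\sum_j\lambda^jq_j$, $h=\sum_j\lambda^jh_j$, and $\pi=\bar\nu+\lambda\pi_1$, and we match powers of $\lambda$. The initial data are $q_0(0)=\mu_0-\bar\nu$, $q_1(0)=-\pi_1$, and $q_j(0)=0$ for $j\ge2$. We show by induction that $q_j,h_j\in\mathcal S$ and $\int q_j=0$.

*Order zero.* Take $q_0=\rho-\bar\nu$ and $h_0=\bar\nu/\rho-1$. The ratio $z=\rho/\bar\nu$ solves

$$\bar\nu\,\partial_tz=\operatorname{div}(\bar\nu z^{-2}\nabla z).$$

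By (T4) in Appendix A, $z$ is bounded above and away from zero, and all its derivatives are bounded. Since $\int\bar\nu(z-1)=0$, Poincaré's inequality gives

$$\frac d{dt}\int\bar\nu(z-1)^2=-2\int\bar\nu z^{-2}|\nabla z|^2\le-c\int\bar\nu(z-1)^2 .$$

Interpolation with the derivative bounds shows that $z-1\in\mathcal S$. Hence $q_0,h_0\in\mathcal S$.

*Order $j\ge1$.* The first equation of (4.4) gives $h_j=F_j-\chi q_j$, where

$$
\chi=\frac{\bar\nu}{\rho^2},\qquad F_j=-\frac1\rho\Big(\pi_1h_{j-1}+Ah_{j-1}+\sum_{i=1}^{j-1}q_ih_{j-i}\Big)\in\mathcal S .
$$

With $\Lambda=-\operatorname{div}(\bar\nu\nabla\,\cdot\,)$, the second equation becomes

$$\partial_tq_j=-\Lambda(\chi q_j)+\operatorname{div}G_j,$$

where

$$G_j=-\bar\nu\nabla F_j-\pi_1\nabla h_{j-1}+\sum_{i=0}^{j-1}(Ah_i)\nabla h_{j-1-i}\in\mathcal S .$$

This linear parabolic equation has a smooth global solution, whose mean stays zero. Let $\psi=\Lambda^{-1}q_j$ have mean zero. Then

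$$\frac12\frac d{dt}\langle q_j,\psi\rangle=-\int\chi q_j^2-\int G_j\cdot\nabla\psi .$$

We have $\chi\ge c$ and $\langle q_j,\psi\rangle\asymp\|\nabla\psi\|_0^2\asymp\|q_j\|_{-1}^2\le\|q_j\|_0^2$. Hence $\|q_j\|_{-1}$ decays exponentially. For every $k\ge0$, Gårding's inequality (T2) gives

$$\frac d{dt}\|q_j\|_k^2\le-c\|q_j\|_{k+1}^2+C\|q_j\|_{-1}^2+C\|G_j\|_{k+1}^2 .$$

Thus $q_j\in\mathcal S$, and so $h_j\in\mathcal S$.

*Truncation.* Put $\tilde\mu=\pi+\sum_{j\le N}\lambda^jq_j$, $\tilde h=\sum_{j\le N}\lambda^jh_j$, and $\tilde u=1+\tilde h$. Let $e$ be the residual in the first equation of (4.4). Let $R_0$ be the part of $(\pi-\lambda A\tilde h)\nabla\tilde h$ of degree greater than $N$ in $\lambda$.

Both $e$ and $R_0$ are polynomials in $\lambda$ with coefficients in $\mathcal S$ and no terms of degree at most $N$. Since $\tilde\mu\tilde u=\pi-\lambda A\tilde h+e$, equations (4.3) hold with $R=R_0+e\nabla\tilde h$. The stated bounds follow. Positivity holds for small $\lambda$ because $\tilde\mu=\rho+O(\lambda)$ and $\tilde u=\bar\nu/\rho+O(\lambda)$ uniformly. ∎

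### 4.3 Controlling High Derivatives

**Lemma 6 (Uniform Resolvent Bound).** *For every real $k\ge0$ and every smooth $\psi$,*

$$\|\psi\|_k+\lambda\|\psi\|_{k+2s}\lesssim\|(\tilde\mu_t+\lambda A)\psi\|_k .$$

*Proof.* Let $F=(\tilde\mu_t+\lambda A)\psi$. Pairing with $\psi$ gives $\|\psi\|_0\lesssim\|F\|_0$. Applying (T2) separately to $(1-\Delta)^k\tilde\mu_t$ and to $(1-\Delta)^kA$ gives $\langle F,\psi\rangle_k\ge c\|\psi\|_k^2-C\|\psi\|_0^2$. Hence $\|\psi\|_k\lesssim\|F\|_k$. The remaining bound follows from $\lambda A\psi=F-\tilde\mu_t\psi$ and (T1). ∎

The true flow is smooth on every bounded time interval. Indeed, suppose $v_{\mu_t}$ is bounded in $C^{j+1,\alpha}$ on the interval, which Lemma 2 guarantees for $j=0$. Then the flow map and its inverse are bounded in $C^{j+1,\alpha}$, so $\mu_t$ is bounded in $C^{j,\alpha}$. Equation (2.3) and (T1) bound $u_{\mu_t}$ in $C^{j+3,\alpha}$, which advances the induction.

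These bounds may grow with $t$ and $1/\lambda$. To obtain uniform ones, define

$$\sigma=\mu_t-\tilde\mu_t,\qquad g=u_{\mu_t}-\tilde u_t,\qquad\ell=\|\sigma\|_{C^1}+\|g\|_{C^2}.$$

Subtracting (4.3) from (4.1) gives

$$
(\tilde\mu+\lambda A)g=-(\tilde u+g)\sigma-e, \tag{4.5}
$$

$$
\partial_t\sigma=-\operatorname{div}(\sigma v_\mu)+Sg-\tfrac12\operatorname{div}(\tilde\mu\nabla g^2)-\operatorname{div}R, \tag{4.6}
$$

where $S\psi=-\operatorname{div}(\tilde\mu\nabla(\tilde u\psi))$.

**Lemma 7 (Energy Estimate).** *For every even integer $k>n/2+2$, there are $c_k\in(0,1]$ and $\beta>0$ such that, whenever $\ell\le c_k$,*

$$
\|g\|_k+\lambda\|g\|_{k+2}\lesssim\|\sigma\|_k+\lambda^N\mathrm e^{-\beta t}, \tag{4.7}
$$

$$
\frac d{dt}\|\sigma\|_k^2\lesssim\Big(\mathrm e^{-\beta t}+\frac\ell\lambda\Big)\|\sigma\|_k^2+\|g\|_0^2+\lambda^{2N-2}\mathrm e^{-\beta t}. \tag{4.8}
$$

*Proof.* Take $\beta$ from Lemma 5 with index $k+2$. Put $\varepsilon=\lambda^N\mathrm e^{-\beta t}$ and $Y=\|\sigma\|_k+\varepsilon$.

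The product estimate in (T3) gives $\|g\sigma\|_k\lesssim\ell(\|g\|_k+\|\sigma\|_k)$. Apply Lemma 6 to (4.5), and choose $c_k$ small enough to absorb the term $\ell\|g\|_k$. This proves (4.7), and it also gives $\|g\sigma\|_k\lesssim\ell Y$.

We now pair (4.6) with $\sigma$ in $H^k$.

*Transport.* Since $v_\mu=\tilde u\nabla\tilde u+\nabla(\tilde ug+g^2/2)$, we have

$$\|v_\mu\|_{C^1}\lesssim\mathrm e^{-\beta t}+\ell,\qquad\|v_\mu\|_{k+1}\lesssim\mathrm e^{-\beta t}+Y/\lambda .$$

Also $\|\sigma\|_{C^1}\lesssim\min\{\ell,Y\}$. The transport estimate in (T3) therefore bounds the first term by $C(\mathrm e^{-\beta t}+\ell/\lambda)Y^2$.

*Quadratic term and defect.* We have $\|g^2\|_{k+2}\lesssim\ell Y/\lambda$. The last two terms contribute at most $C(\ell Y^2/\lambda+\varepsilon Y)$.

*Linear term.* Solving (4.5) for $\tilde u\sigma$ gives

$$
\langle Sg,\sigma\rangle_k=-\Big\langle Sg,\frac{\tilde\mu}{\tilde u}g\Big\rangle_k-\lambda\Big\langle Sg,\frac1{\tilde u}Ag\Big\rangle_k-\Big\langle Sg,\frac{g\sigma+e}{\tilde u}\Big\rangle_k .
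$$

The operators $S$, $\tilde\mu/\tilde u$, and $\tilde u^{-1}A$ have uniformly positive principal symbols and uniformly bounded seminorms. Let $P$ be either of the last two. Applying (T2) to $P^*(1-\Delta)^kS$ gives $\langle Sg,Pg\rangle_k\ge-C\|g\|_0^2$. The first two terms are thus at most $C\|g\|_0^2$. The third is at most $C(Y/\lambda)(\ell Y+\varepsilon)$.

To conclude, use $\varepsilon Y/\lambda\le\mathrm e^{-\beta t}(Y^2+\lambda^{2N-2})$ and $Y^2\le2\|\sigma\|_k^2+2\varepsilon^2$. ∎

The only large coefficient in (4.8) is multiplied by the low-order norm $\ell$. The trust region keeps $\ell$ small up to time $1/\lambda$. Descent of the objective keeps it small afterwards.

### 4.4 Global Convergence

We now return to the original normalization. Throughout this subsection, Assumption 1 holds and $\mu_t$ is the flow (3.1) started at $\mu_0$.

**Theorem 1 (Global Convergence at a Fixed Ridge).** *For every integer $p\ge2$, there are $\lambda_p,C,\beta>0$ such that, for all $0<\lambda\le\lambda_p$ and all $t\ge0$,*

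$$
\|\mu_t-\rho_t\|_{s+1}\le C\lambda, \tag{4.9}
$$

$$
\|\mu_t-\pi\|_{s+1}+\|v_{\mu_t}\|_{C^1}\le C\Big(\mathrm e^{-\beta t}+\frac{\lambda^p}{(1+t)^p}\Big). \tag{4.10}
$$

*Moreover, for each such fixed $\lambda$ and every integer $j\ge1$,*

$$
E(\mu_t)+\|\mu_t-\pi\|_{C^j}\le C_{\lambda,j}(1+t)^{-j}. \tag{4.11}
$$

*Proof.* See Appendix B.1. ∎

By (4.10), convergence is exponential, at a rate independent of $\lambda$, until the error reaches a prescribed power of $\lambda$. The order in (4.9) is optimal whenever $\pi_1\ne0$, because $\mu_t-\rho_t\to\lambda\pi_1$.

Let $\lambda_0$ denote the threshold for $p=4$.

**Theorem 2 (Finite Width, Uniformly in Time).** *Let $\lambda\le\lambda_0$. Let $\hat\mu_t$ be the flow started at any probability measure satisfying $W_2(\hat\mu_0,\mu_0)\le\eta$, where $0<\eta\le\lambda^{8/b}$. Then, for every $j\ge1$,*

$$
\sup_{t\ge0}W_1(\hat\mu_t,\mu_t)\le C\eta^{b/s},\qquad E(\hat\mu_t)\le C_{\lambda,j}\big(\eta^2+(1+t)^{-j}\big).
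$$

*Proof.* See Appendix B.2. ∎

For $M$ neurons drawn independently from $\mu_0$, (T5) gives $\mathbb E\,W_2^2(\hat\mu_0,\mu_0)\lesssim M^{-2/(n+4)}$. A width polynomial in $1/\lambda$ therefore suffices.

**Theorem 3 (Gradient Descent on Finite Data).** *Let $\lambda\le\lambda_0$ and $T\ge1$. Let $\hat\mu^{(k)}$ be the empirical measure of the neurons after $k$ steps of Algorithm 1. There are $c,C>0$ such that, if*

$$\eta:=W_2(\hat\mu^{(0)},\mu_0)+T(\zeta+\tau)\lambda^{-9}\le c\,(\lambda^4/T)^{1/b},$$

*then $W_2(\hat\mu^{(k)},\mu_{k\tau})\le C\eta$ whenever $k\tau\le T$.*

*Proof.* See Appendix B.3. ∎

Suppose $\mathbb E\zeta\lesssim m^{-1/2}$, as in Section 5.1, and let $\epsilon$ be small. Take $\lambda=\epsilon$ and $T=C\log(1/\epsilon)$. Combine Theorem 3, (4.10), and Markov's inequality. With $M$, $m$, and $1/\tau$ polynomial in $1/\epsilon$, the neurons end within $W_1$-distance $O(\epsilon)$ of the teacher with probability at least $0.99$. Alternatively, keep $\lambda$ fixed and take $T=\epsilon^{-1/4}$ to come within $O(\epsilon)$ of $\pi$.

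**Remark.** Barboni et al. (2025) also consider penalties centered at the teacher's mass. Replacing $w^2$ by $(w-1)^2$ in (2.1) yields (4.1) with $\pi=\bar\nu$ and reduced objective $\frac12Q_\mu(h)$. The proofs of Theorems 1 and 2 apply with $\pi_1=0$. For that penalty, the infinite-width flow converges to the teacher itself.

## 5 ReLU Networks

Let $\Theta=S^n/\{\pm1\}$, so that functions on $\Theta$ are even functions on the sphere. For $x\in S^n$, let

$$\phi_\theta(x)=|\theta\cdot x|=\operatorname{ReLU}(\theta\cdot x)+\operatorname{ReLU}(-\theta\cdot x).$$

### 5.1 Verifying the Assumptions

**Proposition 1 (ReLU Pairs).** *If the inputs have a smooth positive density $\omega$ on $S^n$, then (A1) holds with $2s=n+3$.*

*Proof.* We may replace $\omega$ by its even part. Then $K=\mathcal C\,\omega\,\mathcal C$, where $\mathcal C\psi(x)=\int|\theta\cdot x|\psi(\theta)\,d\theta$ is the cosine transform.

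On spherical harmonics of even degree $l$, the cosine transform is multiplication by $(-1)^{l/2}F(l)$ (Rubin, 2015). Here $F(l)$ is a nonzero constant times

$$\Gamma\Big(\frac{l-1}2\Big)\Big/\,\Gamma\Big(\frac{l+n+2}2\Big).$$

These multipliers never vanish. Since $\langle K\psi,\psi\rangle=\int\omega\,(\mathcal C\psi)^2$, the operator $K$ is injective.

The operator $\mathcal N=\sqrt{-\Delta+(n-1)^2/4}-(n-1)/2$ has eigenvalue $l$ on harmonics of degree $l$, and its principal symbol is $|\xi|$. By Stirling's expansion, $F$ agrees on the even integers $l\ge0$ with a classical elliptic symbol of order $-(n+3)/2$. So $F(\mathcal N)$ is a classical elliptic operator of that order (Taylor, 1981, Chapter XII).

The operator $U=\exp(\mathrm i\pi\mathcal N/2)$ multiplies by $(-1)^{l/2}$ and equals its own inverse. Hence

$$K=F(\mathcal N)\,(U\omega U^{-1})\,F(\mathcal N).$$

By Egorov's theorem (Taylor, 1981, Chapter VIII), $U\omega U^{-1}$ is a classical pseudodifferential operator of order zero. Its principal symbol is $\omega$ transported along the geodesic flow, which is positive. Thus $K$ is elliptic of order $-(n+3)$. ∎

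Suppose the samples are independent and the labels are bounded, with conditional mean equal to the teacher's output. Differentiate the features using $\operatorname{sign}(0)=0$. The function classes that define $\zeta$ are then bounded and semialgebraic, hence VC-subgraph. This gives $\mathbb E\zeta\lesssim m^{-1/2}$ (van der Vaart and Wellner, 1996).

### 5.2 A Trap at Every Ridge

In this subsection, as in the definition of $U$ above, $\pi$ denotes the circle constant.

**Theorem 4 (No Universal Threshold).** *Consider ReLU pairs with $n=1$ and uniform inputs. For every $\lambda>0$, there are $\bar\nu$ and $\mu_0$ satisfying (A2) such that $\inf_{t\ge0}L(\mu_t)>\inf_\mu L(\mu)$.*

*Proof.* Identify $\Theta$ with $\mathbb R/\pi\mathbb Z$. The kernel depends only on the difference $t$ of its arguments, and

$$\kappa(t)=\frac{\sin t+(\pi/2-t)\cos t}{\pi},\qquad0\le t\le\pi .$$

In particular, $\kappa(0)=-\kappa''(0)=1/2$ and $\kappa(\pi/2)=\kappa''(\pi/2)=1/\pi$.

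*An atomic teacher.* Define $\gamma\in(0,1)$ by $\lambda(1-\gamma)=\gamma\big(\frac12+\frac5{4\pi}\big)$. Take the teacher $\delta_0+\frac54\gamma\,\delta_{\pi/2}$. Substitution in (2.3) shows that $u=u_{\delta_0}$ is

$$u(\theta)=\frac\gamma\lambda\Big(\kappa(\theta)+\frac54\kappa\big(\theta-\tfrac\pi2\big)\Big),\qquad u(0)=1-\gamma .$$

Since $\frac5{4\pi}<\frac12$ and $\frac1\pi+\frac58>\frac12+\frac5{4\pi}$, we have

$$
u'(0)=0,\qquad u''(0)<0,\qquad u(\pi/2)>u(0)>0. \tag{5.1}
$$

*Smoothing.* For any teacher $\nu$,

$$u_{\delta_0}=\frac1\lambda\Big(K\nu-\frac{K\nu(0)}{\lambda+1/2}\,\kappa\Big).$$

Convolving $\nu$ with a sufficiently narrow heat kernel changes this function by an arbitrarily small amount in $C^2$. It also preserves evenness. After normalizing the mass, we obtain a smooth, positive, even probability density $\bar\nu$ for which (5.1) holds.

By (2.4), the derivative of $L$ at $\delta_0$ in the direction $\delta_{\pi/2}-\delta_0$ is $\frac12(u(0)^2-u(\pi/2)^2)<0$. Thus $L(\delta_0)>\inf L$. In addition, $v_{\delta_0}'(0)=u(0)u''(0)<0$.

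*The trap.* By Lemmas 1 and 2, both $L(\mu)$ and $v_\mu\in C^1$ depend continuously on $\mu$ in $W_1$. So there is $\epsilon>0$ such that every $\mu$ with $\mu([-2\epsilon,2\epsilon])\ge1-\epsilon$ satisfies

$$L(\mu)\ge\inf L+\epsilon,\qquad v_\mu'<0\ \text{ on }[-2\epsilon,2\epsilon].$$

Choose a smooth, positive, even $\mu_0$ with $\mu_0([-\epsilon,\epsilon])\ge1-\epsilon$. By uniqueness, the flow stays even, so $v_{\mu_t}(0)=0$.

As long as the neurons that start in $[-\epsilon,\epsilon]$ remain in $[-2\epsilon,2\epsilon]$, their velocities point toward zero. They therefore never leave $[-\epsilon,\epsilon]$. Hence $L(\mu_t)\ge\inf L+\epsilon$ for all $t$. ∎

## 6 Conclusion

For smooth positive teachers and elliptic feature kernels, global convergence of VarPro depends on the order of the quantifiers. Every problem is solved by all sufficiently small fixed ridges, but no ridge solves every problem. The positive result rests on the closed-form elimination of the outer layer. It provides a trust region of polynomial radius, which absorbs the errors due to finite width, sampling, and discrete steps.

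Several questions remain. The dependence of $\lambda_0$ on the dimension determines what the result says about high-dimensional learning. Sign-changing teachers make the limiting diffusion degenerate. Infinitely smooth activations take $A$ outside the class of operators used here.

## Appendix A. Analytical Tools

Facts (T1)–(T3) are standard; see Taylor (1981, Chapters II–III; 2011, Chapter 13).

**(T1) Elliptic Operators.** Under (A1), $A=K^{-1}$ is a positive, self-adjoint, classical elliptic operator of order $2s$ with positive principal symbol. It is an isomorphism $H^{k+2s}\to H^k$ for every real $k$, and $\langle A\psi,\psi\rangle\asymp\|\psi\|_s^2$.

For $0<\alpha<\min\{1,2s-n-2\}$, we have $\kappa\in C^{2,\alpha}(\Theta\times\Theta)$. Since $2s>3$, the operator $K$ maps $C^{j,\alpha}$ boundedly into $C^{j+3,\alpha}$. Sobolev embedding gives $H^s\subset C^1$ and $H^{s+1}\subset C^2$, and both spaces are algebras.

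**(T2) Gårding's Inequality.** Let $P$ be a classical operator of order $2r\ge0$ whose principal symbol is at least $c|\xi|^{2r}$. Then

$$\langle P\psi,\psi\rangle\ge\tfrac c2\|\psi\|_r^2-C\|\psi\|_{-1}^2,$$

where $C$ depends on $c$ and on finitely many seminorms of $P$.

**(T3) Moser Estimates.** For even integers $k\ge2$, functions $\psi,\chi$, and vector fields $V$,

$$\|\psi\chi\|_k\lesssim\|\psi\|_\infty\|\chi\|_k+\|\psi\|_k\|\chi\|_\infty,$$

$$|\langle\operatorname{div}(\psi V),\psi\rangle_k|\lesssim\|V\|_{C^1}\|\psi\|_k^2+\|\psi\|_{C^1}\|V\|_{k+1}\|\psi\|_k .$$

The second follows by commuting $(1-\Delta)^{k/2}$ with $V\cdot\nabla$ and integrating the leading term by parts.

**(T4) Parabolic Equations.** Given smooth positive initial data, the equation $\bar\nu\partial_tz=\operatorname{div}(\bar\nu z^{-2}\nabla z)$ has a unique smooth global solution. It stays between the minimum and maximum of the initial data, and each derivative is bounded on $[0,\infty)\times\Theta$. This follows from the maximum principle and from the De Giorgi–Nash and Schauder estimates on unit time intervals. Linear uniformly parabolic equations with smooth data also have smooth global solutions. See Ladyzhenskaya et al. (1968, Chapters III–V).

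**(T5) Wasserstein Estimates.** For probability measures,

$$\|\mu-\mu'\|_{-s}\lesssim W_1(\mu,\mu')\lesssim\|\mu-\mu'\|_{-s}^{1/s}.$$

The first bound is dual to $H^s\subset C^1$. For the second, smooth a mean-zero $1$-Lipschitz function by $\exp(\epsilon^2\Delta)$, with $\epsilon\le1$. This changes it by $O(\epsilon)$ uniformly and gives it $H^s$ norm $O(\epsilon^{1-s})$. Optimizing over $\epsilon$ proves the bound.

For the empirical measure of $M$ independent points, partition $\Theta$ into $O(\epsilon^{-n})$ cells of diameter $\epsilon$. Matching mass within cells gives $\mathbb EW_2^2\lesssim\epsilon^2+(\epsilon^{-n}/M)^{1/2}$. Hence $\mathbb EW_2^2\lesssim M^{-2/(n+4)}$.

## Appendix B. Proofs of the Convergence Theorems

### B.1 Proof of Theorem 1

We use the normalization (4.1). Fix an integer $N\ge\max\{4p,6/b\}$ and an even integer $k\ge(8p+1)s$. Take the reference curve of order $N$. We decrease $\lambda_p$ and $\beta$ finitely many times below.

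**Step 1: Early times.** By (4.3), we have $(\tilde\mu+\lambda A)(u_{\tilde\mu}-\tilde u)=-e$. Elliptic regularity and Lemma 6 give $\|u_{\tilde\mu}-\tilde u\|_{C^2}\lesssim\lambda^N\mathrm e^{-\beta t}$. Consequently,

$$\|v_{\tilde\mu}-\tilde u\nabla\tilde u\|_{C^1}\lesssim\lambda^N\mathrm e^{-\beta t},\qquad\|v_{\tilde\mu}\|_{C^1}\lesssim\mathrm e^{-\beta t}.$$

Let $X$ solve (3.1). Let $Y_0=X_0$, and let $Y$ follow the smooth field $\tilde u\nabla\tilde u-R/\tilde\mu$. By (4.3), the law of $Y_t$ is $\tilde\mu_t$. The defect of $Y$ is $O(\lambda^N)$.

Since $Nb\ge6$, condition (3.3) holds with $T=1/\lambda$ for small $\lambda$. Lemma 3 and (T5) give

$$
\|\sigma\|_{-s}\lesssim\lambda^N\lesssim\lambda^{2p}(1+t)^{-2p}\qquad(t\le1/\lambda). \tag{B.1}
$$

**Step 2: A continuation hypothesis.** At time zero, $\sigma=0$, and Lemma 6 gives $\|g\|_k\lesssim\lambda^N$. Let $[0,t_*)$ be the maximal interval on which

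$$
\|\sigma\|_k+\|g\|_k<\lambda. \tag{B.2}
$$

For small $\lambda$, we have $t_*>0$, and the following hold on this interval:

- $\ell\le c_k$, so Lemma 7 applies;
- $\|h\|_k\le C$, where $h=u_{\mu_t}-1$;
- the functions $\mu_t$, $\mu_t+\lambda a$, and $1+h$ lie between two positive constants.

All constants in Steps 3 and 4 are independent of $t_*$.

**Step 3: Late times.** Integrating the second equation of (4.1) gives $\int(\mu_t+\lambda a)h=0$. Poincaré's inequality therefore yields $\|h\|_0\lesssim\|\nabla h\|_0$. By (2.2) and interpolation,

$$E(\mu_t)\lesssim\|h\|_s^2\le\|h\|_0^{2(1-s/k)}\|h\|_k^{2s/k}\lesssim\|h\|_0^{2(1-s/k)}.$$

Combining these bounds with (3.2), we find

$$
-\frac d{dt}E(\mu_t)=\int\mu_t(1+h)^2|\nabla h|^2\gtrsim E(\mu_t)^{k/(k-s)}. \tag{B.3}
$$

Integration gives $E(\mu_t)\lesssim t^{-(k-s)/s}$, and $(k-s)/s\ge8p$. For $1/\lambda\le t<t_*$, Lemmas 4 and 5 now imply

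$$\|\sigma\|_{-s}\le\|\mu_t-\pi\|_{-s}+\|\tilde\mu_t-\pi\|_{-s}\lesssim t^{-4p}\lesssim\lambda^{2p}(1+t)^{-2p}.$$

Together with (B.1), this bounds $\|\sigma\|_{-s}$ by $C\lambda^{2p}(1+t)^{-2p}$ on all of $[0,t_*)$.

**Step 4: Closing the continuation.** Since $k\ge3s+2$,

$$\|\sigma\|_{s+1}\le\|\sigma\|_{-s}^{1/2}\|\sigma\|_{3s+2}^{1/2}\lesssim\lambda^p(1+t)^{-p}.$$

The function $\tilde u+g$ is bounded in the algebra $H^{s+1}$. Applying Lemma 6 to (4.5) therefore gives

$$
\ell\lesssim\|\sigma\|_{s+1}+\|g\|_{s+1}\lesssim\lambda^p(1+t)^{-p}. \tag{B.4}
$$

In (4.8), the coefficient $\mathrm e^{-\beta t}+\ell/\lambda$ thus has integral $O(1)$. The source terms have integral $O(\lambda^{2p})$. Grönwall's inequality and (4.7) give

$$\|\sigma\|_k+\|g\|_k\le C\lambda^p\le\lambda/2$$

for small $\lambda$. This improves (B.2), so $t_*=\infty$. Estimates (4.9) and (4.10) follow from (B.4) and Lemma 5.

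**Step 5: All rates at a fixed ridge.** Fix $\lambda\le\lambda_p$ and any even $k'\ge k$. By (B.4), there is a time after which $\ell\le c_{k'}$. The solution is smooth up to that time.

Both $\ell$ and $\|g\|_0^2$ are integrable. Lemma 7 with index $k'$ therefore bounds $\|\sigma\|_{k'}$ and $\|g\|_{k'}$ for all times, by constants that may depend on $\lambda$ and $k'$.

Repeating (B.3) with $k'$ gives $E(\mu_t)\le C_{\lambda,k'}t^{-(k'-s)/s}$. Since $k'$ is arbitrary, Lemma 4 and interpolation with the bounded higher norms prove (4.11).

**Step 6: Original time.** The original flow at time $t$ is the normalized flow at time $c_\lambda^2t$. This changes only the constants in (4.10) and (4.11). Since $\partial_t\rho\in\mathcal S$,

$$\|\rho_{c_\lambda^2t}-\rho_t\|_{s+1}\lesssim\lambda t\,\mathrm e^{-\beta c_\lambda^2t}\lesssim\lambda .$$

So (4.9) is preserved as well. ∎

### B.2 Proof of Theorem 2

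By (4.10) with $p=4$, we have $\|\mu_t-\pi\|_{-s}\lesssim(1+t)^{-4}$ and $\int_0^\infty\|v_{\mu_t}\|_{C^1}dt\le B$, with $B$ independent of $\lambda$.

Couple the initial measures optimally, and apply Lemma 3 with $T=\lambda^4(C_B\eta)^{-b}$. Both defects vanish, so $W_2(\hat\mu_t,\mu_t)\le C_B\eta$ for $t\le T$.

The hypothesis $\eta\le\lambda^{8/b}$ gives $T\gtrsim\eta^{-b/2}$ and $\lambda^{-1/2}\le\eta^{-b/16}$. For $t\ge T$, Lemma 4 and the monotonicity (3.2) yield

$$
\|\hat\mu_t-\pi\|_{-s}\lesssim E(\hat\mu_T)^{1/2}\lesssim\lambda^{-1/2}\big(\eta+(1+T)^{-4}\big)\lesssim\lambda^{-1/2}\eta^{2b}\le\eta^b .
$$

At these times, $\|\mu_t-\pi\|_{-s}\lesssim\eta^{2b}$ as well. The first claim now follows from (T5).

For the second claim, put $t'=\min\{t,T\}$. Then

$$E(\hat\mu_t)\le E(\hat\mu_{t'})\lesssim\lambda^{-1}\big(\eta^2+\|\mu_{t'}-\pi\|_{-s}^2\big).$$

Apply (4.11) with an exponent at least $\max\{j,2/b\}$, and use $(1+T)^{-2/b}\le C_\lambda\eta^2$. ∎

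### B.3 Proof of Theorem 3

Write $|\cdot|_M$ for the root mean square over the $M$ neurons. At step $k$, let $\hat\mu=\hat\mu^{(k)}$, $w_i^\star=u_{\hat\mu}(\theta_i)$, and $z_k=|w-w^\star|_M$. Lemma 2 gives $|w_i^\star|\le C_0/\lambda$, so $z_0\le C_0/\lambda$. The hypothesis implies $(\zeta+\tau)\lambda^{-9}\le c$, and we take $c\le1$.

**The outer weights track their optimum.** Assume inductively that $z_j\le2C_0/\lambda$ for $j\le k$. Let $r^\circ$ be the function $r$ with $\kappa$ and $K\bar\nu$ in place of $\hat\kappa$ and $\hat y$. By (2.3),

$$r^\circ-u_{\hat\mu}=-\frac1{\lambda M}\sum_i(w_i-w_i^\star)\,\kappa(\cdot,\theta_i).$$

For $r$, the $C^1$ norm below means the supremum of its value and its chosen gradient. We have

$$
\|r^\circ-u_{\hat\mu}\|_{C^1}\lesssim z_k\lambda^{-1},\qquad\|r-r^\circ\|_{C^1}\lesssim\zeta\lambda^{-2},\qquad\|r\|_{C^1}\lesssim\lambda^{-2}. \tag{B.5}
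$$

Each $w_i$ is a convex combination of zero and earlier values of $r$. Hence $|w_i|\lesssim\lambda^{-2}$, and $V_i=w_i\nabla r(\theta_i)$ satisfies $|V_i|\lesssim\lambda^{-4}$. Each neuron moves by $O(\tau\lambda^{-4})$ in one step. By Lemma 2, each $w_i^\star$ changes by $O(\tau\lambda^{-6})$.

Let $G_{ij}=\kappa(\theta_i,\theta_j)/M$. Then

$$(r^\circ(\theta_i)-w_i)_i=-(I+G/\lambda)(w-w^\star).$$

Since $0\preceq G\preceq\|\kappa\|_\infty I$, the matrix $I-\tau_w(I+G/\lambda)$ has norm at most $1-\tau_w$. Therefore

$$z_{k+1}\le(1-\tau_w)z_k+C(\tau_w\zeta\lambda^{-2}+\tau\lambda^{-6}).$$

Using $\tau_w\gtrsim\lambda$, we obtain

$$
z_{k+1}\le(1-\tau_w)^{k+1}C_0\lambda^{-1}+C(\zeta\lambda^{-2}+\tau\lambda^{-7}). \tag{B.6}
$$

For small $c$, this closes the induction.

**The neurons have a small defect.** By (B.5),

$$\big|(V_i-v_{\hat\mu}(\theta_i))_i\big|_M\lesssim z_k\lambda^{-2}+\zeta\lambda^{-3}.$$

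Interpolate each step along its geodesic over a time interval of length $\tau$. During one step, the ambient velocity of each geodesic changes by $O(\tau\lambda^{-8})$. By Lemma 2, the VarPro velocity at each neuron also changes by $O(\tau\lambda^{-8})$.

Let $X_t$ be the interpolated position of a uniformly chosen neuron. Summing (B.6) over the steps bounds its defect on $[0,T]$ by

$$C\big(\tau\lambda^{-4}+T\zeta\lambda^{-4}+T\tau\lambda^{-9}\big)\lesssim T(\zeta+\tau)\lambda^{-9}.$$

Let $Y$ follow the flow $\mu_t$, with $Y_0$ optimally coupled to $X_0$. By (4.10), $\int_0^T\|v_{\mu_t}\|_{C^1}dt$ is bounded. For small $c$, Lemma 3 applies and gives the claim. ∎
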